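\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bh}{\hat{\boldsymbol{\beta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{0}}

\title{A direct proof of the breakdown point of\\ sparse least trimmed squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimming is a common way to protect penalized regression against outliers. Its
basic guarantee is a theorem of Alfons, Croux and Gelper: an $L_1$ penalized
estimator that retains the $h$ smallest of $n$ convex losses has breakdown point
$(n-h+1)/n$. This paper proves the theorem in full generality with one chain of
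inequalities for each direction. Both chains compare the contaminated objective
function with the untrimmed objective function of the clean data. The proof
needs no argument by contradiction, no estimates on the size of the data and no
case distinction on $h$. It also shows that $n-h+1$ outliers can move a
coefficient arbitrarily close to any prescribed value.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression data with many predictors call for a penalty, and data with outliers
call for a robust loss. Consider observations
$(\bx_i,y_i)\in\R^p\times\R$, $i=1,\ldots,n$, where $p\ge1$ may exceed $n$, and
residuals $r_i(\bb)=y_i-\bx_i'\bb$. The lasso [\citet{tibshirani96}] adds a
multiple of $\|\bb\|_1$ to the sum of all squared residuals. Least trimmed
squares [LTS; \citet{rousseeuw84}] has no penalty but counts only the $h$
smallest squared residuals. \citet{alfons13} combined the two ideas. For a loss
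function $\rho$, they studied minimizers of
\begin{equation}\label{eq:Q}
Q(\bb)=\sum_{i=1}^{h}\ell_{i:n}(\bb)+h\lambda\|\bb\|_1 ,
\end{equation}
where $\ell_{1:n}(\bb)\le\cdots\le\ell_{n:n}(\bb)$ are the losses
$\rho(r_i(\bb))$ in increasing order. The choice $\rho(u)=u^2$ gives their
\emph{sparse LTS} estimator.

Their Theorem~1 says that exactly $n-h+1$ observations must be replaced to make
such an estimator unbounded. That fewer do not suffice follows from a comparison
with $\bb=\bz$. Most of their proof concerns the converse. They suppose that the
estimator stays in a ball, construct leverage points adapted to the radius of
the ball and to the size of the data, and show that a vector outside the ball
has a smaller objective value than every vector inside it.

Several authors have built on this work. \citet{li23} adapt the same argument to
a penalized estimator with breakdown point $1/n$, and \citet{okuno23} extend the
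lower bound to nonlinear models. \citet{thompson22} treats trimmed best subset
selection, but studies breakdown of the optimal objective value instead of the
coefficients. The closest later results are Theorems~2.1 and~4.2 of
\citet{zuo23}. These state the breakdown point for untrimmed penalized
estimators with an unbounded loss, and for trimmed squared loss with penalties
of elastic net type when $h\ge n/2$. Zuo also remarks that more general losses
can be trimmed. We compare only with these statements and have not examined the
proofs in the appendix of that paper.

Here we give a direct proof of the theorem of \citet{alfons13}. The position of
the outliers and the two trial vectors are theirs, and our lower bound is their
argument with its constants removed. That a remote leverage point attracts the
fit is also classical [e.g., \citet{maronna06}]. What changes is the argument
for the upper bound. Instead of excluding the estimator from a ball, we bound
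\emph{its residual at the outliers} by a number that does not depend on their
leverage. Dividing by the leverage then determines the limit of one coefficient.
A single function of the clean data supplies this number and also gives the
lower bound.

Section~\ref{sec:bp} states the theorem and compares the two proofs.
Section~\ref{sec:ext} gives two extensions, neither of which is needed for the
theorem, and Section~\ref{sec:concl} contains closing remarks. All proofs are in
the Appendix.

\section{Breakdown point}\label{sec:bp}

Write $\bZ$ for the original sample. Following \citet{donoho83}, the replacement
breakdown point of an estimator $\bh$ at $\bZ$ is
\begin{equation}\label{eq:bp}
\varepsilon^*(\bh;\bZ)=\min\Bigl\{\frac mn:\ \sup_{\tilde\bZ}
\|\bh(\tilde\bZ)\|_2=\infty\Bigr\},
\end{equation}
where $\tilde\bZ$ ranges over the samples in which $m$ observations of $\bZ$
have been exchanged for arbitrary points.

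\begin{theorem}[Alfons, Croux and Gelper]\label{thm:main}
Suppose that $\rho:\R\to\R$ is convex and symmetric, vanishes at $0$ and is
positive elsewhere. Fix $\lambda>0$ and $1\le h\le n$, and let $\bh$ assign to
each sample a minimizer of \eqref{eq:Q}. Then, for every sample $\bZ$,
\[
\varepsilon^*(\bh;\bZ)=\frac{n-h+1}{n}.
\]
\end{theorem}

The condition $\lambda>0$ is implicit in the original statement, whose proof
divides by $\lambda$. Minimizers exist because $Q$ is continuous and
$Q(\bb)\ge h\lambda\|\bb\|_1$. If there are several, any one may be chosen.
Nothing is assumed about the design or the dimension. Taking $h=n$ gives the
breakdown point $1/n$ for the lasso and, with $\rho(u)=|u|$, for the LAD-lasso
of \citet{wang07}.

The proof compares $Q$, computed from the contaminated sample, with
\begin{equation}\label{eq:F}
F(\bb)=\sum_{i=1}^{n}\rho(y_i-\bx_i'\bb)+h\lambda\|\bb\|_1 ,
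\end{equation}
computed from the original sample without trimming. We have $Q(\bb)\le F(\bb)$
whenever the outliers cost nothing, either because all of them can be trimmed or
because $\bb$ fits them exactly. Each term of $Q(\bh)$ is then at most $F(\bb)$.
Applied to the penalty term, this gives the lower bound. Applied to the loss of
one outlier, it gives the upper bound.

This makes the following steps of the original proof unnecessary:
\begin{enumerate}
\item[(1)] the hypothesis of a bound $M$ on the estimator, and the calibration
of the two contamination parameters against $M$;
\item[(2)] the estimate of the clean residuals by $\max_i|y_i|$ and
$\max_i|x_{i1}|$;
\item[(3)] the evaluation of the trimmed sum in the two cases $h>m$ and
$h\le m$;
\item[(4)] the uniform lower bound for the objective function on a ball.
\end{enumerate}
Steps (2) and (4) rely on the monotonicity of $\rho$ on $[0,\infty)$, which we
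do not use. The conclusion is also more precise than unboundedness. By
\eqref{eq:rate}, outliers of leverage $\tau$ place $\hat\beta_1$ within
$O(1/\tau)$ of any chosen value.

\section{Extensions}\label{sec:ext}

\emph{Other losses and penalties}: convexity and symmetry enter the comparison
only to show that a bounded loss implies a bounded residual. The same two chains
of inequalities therefore prove more.

\begin{theorem}\label{thm:general}
Let $\rho:\R\to[0,\infty)$ and $P:\R^p\to[0,\infty)$ tend to infinity with the
norm of their argument, and let $\rho(0)=0$. Fix $1\le h\le n$ and weights
$a_1,\ldots,a_h\in[0,1]$ with $a_h>0$. Any estimator that assigns to each sample
a minimizer of $\sum_{i=1}^h a_i\ell_{i:n}(\bb)+P(\bb)$ has breakdown point
$(n-h+1)/n$ at every sample.
\end{theorem}

This covers asymmetric losses, nonconvex losses such as $\log(1+u^2)$, and
ridge, bridge and elastic net penalties. With $\rho(u)=u^2$ and
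$a_1=\cdots=a_{h-1}=0$, it covers penalized least quantile of squares. For equal
weights it overlaps with the results of \citet{zuo23} described above.

\medskip
\emph{Models with an intercept}: \citet{alfons13} report, without giving a
proof, that an intercept does not change the breakdown point of the sparse LTS
slopes. This is true for all $h\ge2$. For $h=1$ the intercept alone fits one
observation exactly, so the estimated slopes are always zero.

\begin{theorem}\label{thm:intercept}
In the setting of Theorem~\ref{thm:main}, let $h\ge2$ and use the residuals
$y_i-\beta_0-\bx_i'\bb$ in \eqref{eq:Q}, with $\beta_0$ unpenalized. If
$(\hat\beta_0,\bh)$ is a minimizer for each sample, then
$\varepsilon^*(\bh;\bZ)=(n-h+1)/n$ for every $\bZ$.
\end{theorem}

\section{Conclusions and discussion}\label{sec:concl}

Both halves of the breakdown theorem come from bounding a single term of the
objective function by a quantity computed from the clean data. Up to $n-h$
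outliers can all be trimmed, so the penalty of the estimator stays bounded. With
one more, some outlier must be retained, and the estimator has to fit it with a
bounded residual however far it is moved along a line through the origin.

Like the original theorem, our results concern global minimizers for a fixed
penalty. They do not address a data-driven choice of $\lambda$, a reweighting
step, or the local minima that an approximate algorithm may return.

\section*{Appendix: Proof of breakdown point}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be the objective function \eqref{eq:Q} of the contaminated sample, let
$\bh$ be any minimizer of $Q$, and let $F$ be the function \eqref{eq:F} of the
original sample. All terms of $Q$ and $F$ are nonnegative.

First, replace at most $n-h$ observations. At least $h$ original observations
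remain, and the sum of their losses is at least the sum of the $h$ smallest
losses. Hence
\begin{equation}\label{eq:lower}
h\lambda\|\bh\|_1\le Q(\bh)\le Q(\bz)\le F(\bz).
\end{equation}
Since $\|\bh\|_2\le\|\bh\|_1$ and $F$ does not involve the outliers, there is no
breakdown.

Second, fix $\gamma\in\R$ and replace $n-h+1$ observations by
$(\bx,y)=(\tau\be,\tau\gamma)$, where $\tau>0$ and $\be=(1,0,\ldots,0)'$. Then
\begin{equation}\label{eq:upper}
\rho\bigl(\tau(\gamma-\hat\beta_1)\bigr)\le Q(\bh)\le Q(\gamma\be)\le F(\gamma\be).
\end{equation}
The first inequality holds because only $h-1$ original observations remain, so
one of the $h$ smallest losses belongs to an outlier. The last holds because the
outliers have zero loss at $\gamma\be$, and the other terms of $Q(\gamma\be)$
are terms of $F(\gamma\be)$. Convexity, symmetry and $\rho(0)=0$ give
$\rho(u)\ge|u|\rho(1)$ for $|u|\ge1$, so $|u|\le1+\rho(u)/\rho(1)$ for all $u$.
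Thus \eqref{eq:upper} yields
\begin{equation}\label{eq:rate}
|\gamma-\hat\beta_1|\le\frac{1+F(\gamma\be)/\rho(1)}{\tau}\longrightarrow0
\qquad\text{as }\tau\to\infty .
\end{equation}
Since $\gamma$ is arbitrary, the estimator breaks down.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Q$ be the new objective function of the contaminated sample, and put
$P(\bb)$ in place of $h\lambda\|\bb\|_1$ in $F$. Weights in $[0,1]$ can only
decrease the trimmed sum, so the last inequalities in \eqref{eq:lower} and
\eqref{eq:upper} remain valid. With at most $n-h$ outliers we get
$P(\bh)\le F(\bz)$, which bounds $\bh$. With the $n-h+1$ outliers used above,
one of the $h$ smallest losses belongs to an outlier, so
\[
a_h\,\rho\bigl(\tau(\gamma-\hat\beta_1)\bigr)\le a_h\,\ell_{h:n}(\bh)
\le Q(\bh)\le F(\gamma\be).
\]
Hence $\tau(\gamma-\hat\beta_1)$ stays bounded as $\tau\to\infty$, and again
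$\hat\beta_1\to\gamma$ for every $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intercept}]
Minimizers exist because the objective function is continuous and has bounded
sublevel sets: the penalty bounds $\bb$, and any retained residual then bounds
$\beta_0$. With at most $n-h$ outliers, comparison with $(\beta_0,\bb)=(0,\bz)$
gives $h\lambda\|\bh\|_1\le F(\bz)$ as in \eqref{eq:lower}.

For the converse we spread out the outliers, since the intercept could absorb
identical ones. Fix $\gamma>1$ and, for $\tau>0$ and $i=1,\ldots,n-h+1$, replace
observation $i$ by $(i\tau\be,i\tau\gamma)$. The parameter $(0,\gamma\be)$ fits
these points exactly, so the minimum is at most $F(\gamma\be)$. As above, each
of the $h$ retained residuals at the minimizer is at most
$C=1+F(\gamma\be)/\rho(1)$ in absolute value.

The retained observations include an outlier $i$ and some $k\ne i$. The
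difference of their residuals is $(i-k)\tau(\gamma-\hat\beta_1)$ if $k$ is an
outlier, and $i\tau(\gamma-\hat\beta_1)-(y_k-\bx_k'\bh)$ otherwise. In both
cases,
\[
\tau|\gamma-\hat\beta_1|\le 2C+\max_{1\le j\le n}
\bigl(|y_j|+\|\bx_j\|_2\|\bh\|_2\bigr),
\]
with the maximum taken over the original sample. If $\|\bh\|_2\le\gamma-1$, the
left side is at least $\tau$, while the right side has a bound independent of
$\tau$. Thus $\|\bh\|_2>\gamma-1$ for all large $\tau$. Since $\gamma>1$ is
arbitrary, the estimator breaks down.
\end{proof}

\end{document}
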